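# A Square-Root Law for Missingness-MDPs: Learning Independent, Non-Self-Censoring Missingness from Open-Loop Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

A missingness-MDP (miss-MDP) is a partially observable Markov decision process in which each state feature is either observed exactly or missing. Wendland et al. (2026) proved that near-optimal policies can be learned from action–observation histories when the transitions are known and features go missing independently, without self-censoring. We determine how much data this takes.

Suppose there are $n$ features and $k$ reachable states, each feature is observed with probability at least a constant $p\in(0,1)$, and the data visit each reachable state with frequency $\Omega(1/k)$. For open-loop behavior policies, such as the uniformly random one, the worst-case sample complexity is $p^{-\Theta(\min\{n,\sqrt k\})}$, up to polynomial factors. The lower bound holds for every behavior policy. It uses a ring of sensors with two mirror-image missingness functions, which call for different actions but produce exponentially close data. The upper bound follows from a stability theorem: given the state distribution, marginals on $O(\sqrt k)$ features determine the missingness function on its support.

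With at most $n^3$ states, a variant of the ring shows that the complete-case rate $p^{-n}$ is optimal up to polynomial factors. If the dynamics are unknown, estimating the missingness function costs $p^{-\Theta(\min\{n,k\})}$.

## 1 Introduction

An agent in a Markov decision process (MDP) often reads its state from sensors that can fail. The pattern of failures may itself carry information about the state, so a good policy has to know how that pattern arises. Wendland et al. (2026) model this with *miss-MDPs*. The underlying MDP is known, and the *missingness function* must be learned from recorded histories.

For data missing not at random, their guarantee rests on three assumptions:

- Features go missing independently given the state.
- No feature influences its own missingness.
- Each feature is observed with positive probability, say at least $p$.

Their algorithm, AIMI, estimates the observation probability of a feature from those observations in which all $n-1$ other features are present. They prove that finitely many histories suffice.

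Such observations can be as rare as $p^{n-1}$. If all $2^n$ binary states are reachable, the resulting cost is polynomial in the number $k$ of reachable states. But with one-hot encodings, or arrays of mostly silent alarms, $k$ is polynomial in $n$. AIMI may then discard almost all of its data. It also never uses the known transitions. One might therefore expect a better learner to need only polynomially many samples.

We show that no such learner exists, although the transitions do help substantially. Our contributions are:

1. We construct miss-MDPs satisfying all three assumptions on which every learner needs $p^{-\Omega(\sqrt k)}$ observations to act near-optimally, even if it chooses the actions itself (Section 4.1).
2. We show that with at most $n^3$ reachable states, $p^{-n}/\mathrm{poly}(n)$ observations are necessary. Waiting for nearly complete observations is then optimal up to polynomial factors (Section 4.1).
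3. We give an estimator that uses the transitions and needs only $\mathrm{poly}(n)\,p^{-O(\sqrt k)}$ open-loop histories with good state coverage (Section 5.2). No estimator that ignores the dynamics achieves this (Section 4.2).

| Task | Behavior policy | Worst-case number of histories |
|---|---|---|
| Near-optimal policy, dynamics known | open-loop | $p^{-\Theta(\min\{n,\sqrt k\})}$ |
| Near-optimal policy, dynamics known, $k=n^3$ | arbitrary | $p^{-n}$ |
| Observation probabilities, dynamics unknown | arbitrary | $p^{-\Theta(\min\{n,k\})}$ |

*Table 1: Results under the three assumptions, for constant $p$, at most $k$ reachable states and state coverage $\Omega(1/k)$. Factors polynomial in $n$ and $k$ are omitted. Corollary 1 gives the precise setting.*

### Related work

This class of missingness functions is known to be identifiable (Mohan et al., 2013), as are larger classes without self-censoring (Sadinle and Reiter, 2017; Nabi et al., 2020). Malinsky et al. (2022) develop efficient estimation for a fixed number of features. Our question is how the cost grows with the size of the model. Caramanis et al. (2026) prove lower bounds exponential in the dimension for Gaussian mean estimation, when a fraction of the samples is masked by an arbitrary mechanism. In our main lower bound, the mechanism satisfies the identifying assumptions and the complete-data distribution is known.

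The closest technical problem is *lossy population recovery* (Dvir et al., 2012). It has polynomial sample complexity when all coordinates share a known constant erasure rate (Moitra and Saks, 2013). Here the rates are unknown and depend on the state.

An observation in our setting is also a sample from a mixture of $k$ product distributions. Identifying such mixtures can take $\exp(\Omega(k))$ samples (Rabani et al., 2014), and Gordon et al. (2023) give near-optimal bounds when $2k-1$ coordinates each separate all components. Chen and Moitra (2019) prove an $n^{\Omega(\sqrt k)}$ statistical-query lower bound. These results do not settle our problem. Our components have known weights and carry known, distinct strings, but they need not be separated in that sense.

We borrow the idea of charging an estimation error to *impostors*, strings that agree with a given string on a few coordinates, from Wigderson and Yehudayoff (2016). Our combinatorial lemma is related to the theorem of Kushilevitz et al. (1996) that a member of a family of $k$ binary strings is identified by $O(\sqrt k)$ coordinates on average. We need a different statement, in which an adversary may forbid one coordinate for each string.

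For partially observable decision processes, sample lower bounds exponential in the horizon are well known (Krishnamurthy et al., 2016; Jajoo, 2026). Ours already apply to a single decision.

## 2 Preliminaries

Let $I$ be a set of $n$ features. For a vector $s$ and $J\subseteq I$, we write $s_J$ for the restriction of $s$ to $J$, and $s_{-i}$ for $s_{I\setminus\{i\}}$. Total variation distance is denoted by $\mathrm{TV}$.

**Definition 1 (Miss-MDP; Wendland et al., 2026).** A miss-MDP has a finite state space $S=\prod_{i\in I}S_i$, a finite action set, a transition function $T$, an initial distribution $b_0$, a reward function, a discount factor $\gamma\in[0,1)$, and a missingness function $M$. In state $s$, the agent receives an observation $z\sim M(s)$ with $z_i\in\{s_i,\bot\}$ for every $i$.

Rewards lie in $[0,1]$. We call $(T,b_0)$ the *dynamics*. The set of reachable states is $\mathcal X$, and $k=|\mathcal X|\ge2$.

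A *history* $(z^{(0)},a^{(0)},z^{(1)},a^{(1)},\dots)$ records observations and actions. As in Wendland et al., it does not record rewards. A policy maps the history and the current observation to a distribution over actions. It is *$\varepsilon$-optimal* if its expected discounted reward is within $\varepsilon$ of the supremum over policies.

## 3 Independent missingness in MDPs

The following definition collects the assumptions of AIMI and makes positivity quantitative.

**Definition 2 ($p$-regular).** Let $p\in(0,1)$. A missingness function is *$p$-regular* if, in each state $s$, the features are observed independently with probabilities $q_i(s)\in[p,1]$, and $q_i(s)=q_i(u)$ whenever $s_{-i}=u_{-i}$. We identify the function with the table $q$.

**Remark 1 (Extension).** A table that satisfies these conditions on $\mathcal X$ extends to all of $S$. Set $q_i(u)=q_i(s)$ if $u_{-i}=s_{-i}$ for some $s\in\mathcal X$, and $q_i(u)=1$ otherwise. In particular, if any two reachable states differ in at least two features, then every table on $\mathcal X$ with entries in $[p,1]$ extends to a $p$-regular one.

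**Datasets.** A dataset consists of $N$ independent histories with $L$ observations each, collected under an unknown behavior policy. The policy has *coverage* $\beta>0$ if
$$\frac1L\sum_{t<L}\mathbb P(s^{(t)}=s)\ge\beta\qquad\text{for all }s\in\mathcal X.$$
This quantifies the fairness assumption of Wendland et al.

The policy is *open-loop* if its first $L-1$ actions are drawn in advance, from any distribution. The uniformly random policy in their experiments is open-loop. For $L=1$ the condition is vacuous. Thus, if $b_0\ge\beta$ on $\mathcal X$, our open-loop results apply to any behavior policy after truncating the histories.

> **Problem statement.** A learner knows $p$ and all parts of a miss-MDP except its $p$-regular missingness function. How large must the dataset be for the learner to return an $\varepsilon$-optimal policy with probability at least $1-\alpha$?

## 4 Hard missingness-MDPs

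### 4.1 A ring of sensors

Place $n=2m+1$ features on a ring, indexed by $\mathbb Z_n$. For $j\in\mathbb Z_n$ and $1\le d\le m$, the *arc state* $s_{j,d}$ has value 1 at its *tail* $j$ and its *head* $j+d$, and value 0 elsewhere. Each pair of features gives exactly one arc state.

The agent's task is to name the tail. The actions are the elements of $\mathbb Z_n$, and action $j$ earns reward 1 in the states $s_{j,d}$. All other rewards are 0.

**Dynamics.** Fix $0<\Delta\le(1-p)/2$ and put
$$y=\frac{1+p}2,\qquad w_d=\max\Big\{p^{d-1},\frac1n\Big\},\qquad \Delta_d=\frac{\Delta\,p^{d-1}}{w_d}.\tag{1}$$
At every step, including the first, the state is drawn afresh from a distribution $\mu$ with
$$\mu(s_{j,d})=\frac{(1-p)\,w_d}{2n}.$$
Since $\sum_d w_d\le\frac1{1-p}+\frac12$, the arc states have total mass at most $3/4$. The remaining mass goes to *filler states*. In the basic ring, the only filler is the all-zero state, which is always fully observed.

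**Missingness.** For a sign $\sigma\in\{+1,-1\}$, the function $M_\sigma$ observes the features of $s_{j,d}$ independently, with probability

- $y+\sigma\Delta_d$ at the tail,
- $y-\sigma\Delta_d$ at the head,
- $1$ at the interior features $j+1,\dots,j+d-1$,
- $p$ at every other feature.

By Remark 1, both $M_+$ and $M_-$ are $p$-regular.

**Example 1.** Let $n=5$ and $(z_0,\dots,z_4)=(1,\bot,0,0,\bot)$. The visible 1 is either the tail of $s_{0,1}$ or the head of $s_{4,1}$. Under $M_+$ the first explanation is more likely, and the best action is 0. Under $M_-$ the second is more likely, and the best action is 4. The total probability of $z$ is the same in both models.

The parameters in (1) make this cancellation work even when the two candidate arcs have different lengths. The probability of an observation then depends on $\sigma$ only if an entire half of the ring is observed.

**Theorem 1 (Lower bounds for learning a policy).** *Let $p\in(0,1)$, let $n=2m+1\ge5$ satisfy $p^m\le1/2$, and let $0<\varepsilon\le(1-p)/20$ and $\gamma\in[0,1)$. In each case below, there is an MDP with $n$ features and $n$ actions, together with two $p$-regular missingness functions. The stated bound holds for every behavior policy and every learner that returns an $\varepsilon$-optimal policy with probability at least $2/3$ under both functions.*

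*(a) The features are binary, $k=\binom n2+1$, every policy has coverage $(1-p)/(2n^2)$, and*
$$NL\ \ge\ \frac{1-p}{7200\,\varepsilon^2}\;p^{-(n-1)/2}.$$

*(b) The features are ternary, $k\le n^3$, every policy has coverage $(1-p)/n^3$, and*
$$NL\ \ge\ \frac{1}{1800\,n^2\varepsilon^2}\;p^{-(n-2)}.$$

The proof is in Appendix A.1. For instance, take $p=1/2$, $n=101$ and $\varepsilon=1/40$. Part (a) gives a model with 5051 reachable states that requires more than $10^{14}$ observations. Part (b) uses fillers that imitate the informative observations, which roughly doubles the exponent.

### 4.2 Unknown dynamics

If the state distribution may also vary between the two models, the same cancellation needs only linearly many states.

**Proposition 1 (Lower bound without the dynamics).** *Let $p\in(0,1)$ and let $n\ge4$ be even. There are two $p$-regular miss-MDPs with $n$ binary features and the same $k=n+1$ reachable states, in which every policy has coverage $(1-p)/(8n)$, with the following property. Suppose an estimator is not given the dynamics, and in both models it estimates all $q_i(s)$, $s\in\mathcal X$, to within $(1-p)/3$ with probability at least $2/3$. Then $NL\ge p^{-(k-1)/2}$.*

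The proof is in Appendix A.2.

## 5 Approximating missingness-MDPs

We now match the lower bounds. Call an estimate $\hat q$ *$\eta$-accurate* if $|\hat q_i(s)-q_i(s)|\le\eta$ for all $s\in\mathcal X$ and $i\in I$. Throughout, $\eta,\alpha\in(0,1)$.

### 5.1 Approximating M without the dynamics

We first quantify the idea behind AIMI, keeping only the features that it needs.

**Computing $\hat q$.** Fix $s\in\mathcal X$ and $i\in I$. For each $u\in\mathcal X$ with $u_{-i}\ne s_{-i}$, choose a feature other than $i$ at which $u$ and $s$ differ. Let $J$ be the set of chosen features. In each history, take the first observation with $z_J=s_J$, if there is one. Let $\hat q_i(s)$ be the fraction of these observations in which feature $i$ is present.

**Proposition 2.** *Let $M$ be $p$-regular and let the behavior policy have coverage $\beta$. This estimate is $\eta$-accurate with probability at least $1-\alpha$ whenever*
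$$N\ \ge\ \frac{8\ln(3kn/\alpha)}{\beta\eta^2}\;p^{-(\min\{n,k\}-1)}.$$

The proof is in Appendix B.1.

### 5.2 Approximating M from small marginals

For a distribution $\mu$ on $\mathcal X$, a state $s\in\mathcal X$ and $J\subseteq I$, define
$$F_q(s,J)=\sum_{u\in\mathcal X:\ u_J=s_J}\mu(u)\,q_J(u),\qquad\text{where } q_J(u)=\prod_{i\in J}q_i(u).$$
This is the probability of observing $z_J=s_J$ when the state is drawn from $\mu$.

Let $K=2^R$ be the least power of two with $K^2\ge8k$. Then $4\le K<6\sqrt k$. Put
$$\Lambda=p^{-24K}K^{6(R+1)}\ \le\ p^{-144\sqrt k}\,k^{O(\log k)}.$$

**Theorem 2 (Stability).** *Let $q$ and $q'$ be $p$-regular, and let $\mu$ be any distribution on $\mathcal X$. Suppose that $|F_q(s,J)-F_{q'}(s,J)|\le\xi$ for all $s\in\mathcal X$ and $|J|\le3K+1$. Then*
$$\mu(s)\,|q_i(s)-q'_i(s)|\le\Lambda\xi\qquad\text{for all }s\in\mathcal X,\ i\in I.$$

The proof is in Appendix B.2. Its idea is that an error at a state can stay unnoticed only if impostors of that state carry errors too. Because $\mu$ is known, the argument never has to give up on any one prescribed feature. Most impostors of an impostor therefore inherit the feature value that set it apart. This makes the second-generation impostors of different first-generation impostors largely distinct, so their number is quadratic.

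**Computing $\hat q$.** For each history and each $t<L$, push $b_0$ through $T$ along the first $t$ recorded actions. Let $\mu$ be the average of these $NL$ distributions. Let $\hat F(s,J)$ be the fraction of all observations with $z_J=s_J$. Return a $p$-regular table $\hat q$ that minimizes
$$\max_{s\in\mathcal X,\ |J|\le3K+1}\big|F_{\hat q}(s,J)-\hat F(s,J)\big|.$$
This is an optimization over a compact set. We do not claim that it can be solved efficiently.

**Theorem 3 (PAC guarantee for open-loop data).** *Let $M$ be $p$-regular and let the behavior policy be open-loop with coverage $\beta$. This estimate is $\eta$-accurate with probability at least $1-\alpha$ whenever*
$$N\ \ge\ \frac{8\Lambda^2}{\beta^2\eta^2}\,\ln\frac{3k(n+1)^{3K+1}}{\alpha}.$$

The proof is in Appendix B.3.

### 5.3 Computing a policy

A standard simulation argument, in the style of Kearns and Singh (2002), turns either estimate into a policy.

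**Lemma 1.** *Let $\hat q$ be $\eta$-accurate with $\eta=\varepsilon(1-\gamma)^2/(4n)$. Every $\varepsilon/2$-optimal policy of the miss-MDP with independent observation probabilities $\hat q$ is $\varepsilon$-optimal in the true miss-MDP.*

**Corollary 1 (Sample complexity).** *Fix $p\in(0,1)$, $\gamma$, $L$, $\alpha=1/3$, and precisions $\varepsilon\le(1-p)/20$ and $\eta\le(1-p)/3$. Consider $p$-regular miss-MDPs with $n$ features and a known set of at most $k$ reachable states, and behavior policies with coverage $(1-p)/(8k)$. The optimal worst-case number of histories is as given in Table 1, up to factors polynomial in $n$ and $k$.*

Both statements are proved in Appendix B.4.

## 6 Conclusion

Independence, positivity and the absence of self-censoring make a missingness function identifiable, but they do not make learning polynomial in the number of features and reachable states. As a function of the number of features, the complete-case rate cannot be improved beyond polynomial factors. As a function of the number of reachable states, known dynamics and open-loop data reduce the exponent from $k$ to $\sqrt k$, and no further.

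We have not determined the constant in front of $\sqrt k$. For known dynamics and worst-case behavior policies that react to observations, our results place the exponent between the orders $\min\{n,\sqrt k\}$ and $\min\{n,k\}$. Its exact order remains open.

## A Proofs for Section 4: lower bounds

### A.1 The ring (Theorem 1)

**Proof outline.** We use Le Cam's two-point method on the ring with $\Delta=10\varepsilon$. We compute the observation probabilities, show that no policy suits both models, and bound the distance between the datasets.

**Fillers.** For (a), use the all-zero filler.

For (b), call $\{j+1,\dots,j+m\}$ and $\{j-1,\dots,j-m\}$ the two *sides* of $j$. Take one filler for each feature $j$ and each pair of features on a common side of $j$. It has value 1 at $j$, value 2 at the pair, and value 0 elsewhere. In this state, feature $j$ and the opposite side are always observed. Each feature on the side containing the pair is observed independently with probability $p$. These $nm(m-1)\le n^3/4$ fillers share the remaining mass equally, so each has mass at least $1/n^3$.

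Two arc states cannot differ in exactly one feature, because they have the same multiset of values. The same holds for two fillers. An arc state and a filler also differ in at least two features. So Remark 1 applies in both cases. The claims about $k$ and coverage follow from the stated counts and masses.

**Observation probabilities.** Let $P_\sigma$ be the law of one observation under $M_\sigma$. Let $Q_j$ be the law of a vector with $z_j=1$ whose other entries are independently $0$ with probability $p$ and $\bot$ otherwise. Write $Z_j$ for its support.

Fillers contribute equally to $P_+$ and $P_-$. So does an arc state when both of its ends are observed or both are missing. Hence $P_+=P_-$ outside $\bigcup_j Z_j$.

For $z\in Z_j$, let $d^\pm$ be the least $d\in\{1,\dots,m\}$ with $z_{j\pm d}=\bot$, or $\infty$ if there is none. Under $Q_j$, the two distances are independent, and each exceeds $d\le m$ with probability $p^d$.

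An arc state that produces $z$ has one end at $j$, an observed interior, and a missing other end. So the only candidates are $s_{j,d^+}$ and $s_{j-d^-,d^-}$, and each exists exactly when its distance is finite. For $d=d^+$,
$$M_\sigma(z\mid s_{j,d})=(y+\sigma\Delta_d)(1-y+\sigma\Delta_d)\,\frac{Q_j(z)}{(1-p)p^{d-1}}.$$
The first two factors multiply to $y(1-y)+\Delta_d^2+\sigma\Delta_d$. For the other candidate, the sign of $\sigma$ is reversed. Multiplying by $\mu$ and using (1), the joint probabilities of state and observation are
$$\mathbb P_\sigma(s_{j,d^+},z)=\frac{Q_j(z)}{2n}(c_{d^+}+\sigma\Delta),\qquad \mathbb P_\sigma(s_{j-d^-,d^-},z)=\frac{Q_j(z)}{2n}(c_{d^-}-\sigma\Delta),\tag{2}$$
where
$$c_d=\frac{w_d}{p^{d-1}}\big(y(1-y)+\Delta_d^2\big)\ \ge\ \frac{1-p}4.$$

**No policy suits both models.** Let $d_0$ be the largest $d\le m$ with $p^{d-1}\ge1/n$. Then $p^{d_0}\le1/2$, because either $d_0=m$ or $p^{d_0}<1/n$. For all $d\le d_0$, the number $c_d$ equals $c:=y(1-y)+\Delta^2$.

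Consider $z\in Z_j$ with $d^+,d^-\le d_0$. These observations have $Q_j$-mass at least $1/4$. By (2), playing $j$ on $z$ contributes $Q_j(z)(c+\sigma\Delta)/(2n)$ to the expected reward. Playing $j-d^-$ contributes $Q_j(z)(c-\sigma\Delta)/(2n)$, and any other action contributes 0. Thus, for every action, its losses relative to the best action under $M_+$ and under $M_-$ sum to at least $\Delta Q_j(z)/n$.

Summing over $z$ and $j$, the two first-step losses of any policy add up to at least $\Delta/4>2\varepsilon$. The states are independent and unaffected by actions, so maximizing the immediate reward at each step is optimal. Later steps therefore cannot compensate, and no policy is $\varepsilon$-optimal in both models.

**From learning to testing.** A successful learner outputs a policy that is $\varepsilon$-optimal for $M_+$ with probability at least $2/3$ under $M_+$, and at most $1/3$ under $M_-$. Whatever the behavior policy, the output is the same randomized function of $NL$ independent observations in both models. Hence $\mathrm{TV}(P_+^{\otimes NL},P_-^{\otimes NL})\ge1/3$.

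The squared Hellinger distance $H^2(P,P')=\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2$ is at least $\mathrm{TV}^2$ and is subadditive over products (Tsybakov, 2009, Section 2.4). Moreover,
$$H^2(P_+,P_-)\le D:=\sum_{z:\,P_+(z)\ne P_-(z)}\frac{(P_+(z)-P_-(z))^2}{P_+(z)+P_-(z)}.$$
It follows that
$$NL\ge\frac1{9D}.\tag{3}$$

**Part (a).** If $d^+$ and $d^-$ are both finite, the terms $\pm\sigma\Delta$ in (2) cancel. If both are infinite, no arc state contributes. So $z\in Z_j$ enters $D$ only if it is *one-sided*, meaning that exactly one distance is finite. In that case (2) gives
$$|P_+(z)-P_-(z)|=\frac{\Delta Q_j(z)}n,\qquad P_+(z)+P_-(z)\ge\frac{(1-p)Q_j(z)}{4n}.$$
Its contribution to $D$ is therefore at most
$$\frac{4\Delta^2Q_j(z)}{(1-p)n}.\tag{4}$$
For each $j$, the one-sided observations have $Q_j$-mass at most $2p^m$. Thus $D\le8\Delta^2p^m/(1-p)$, and (3) proves (a).

**Part (b).** Suppose a one-sided $z\in Z_j$ has at least two missing features. They lie on the same side of $j$. The filler with value 1 at $j$ and value 2 at two of them produces $z$ with probability $Q_j(z)/p^m$. Hence
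$$P_+(z)+P_-(z)\ge\frac{2Q_j(z)}{n^3p^m},$$
and $z$ contributes at most $\Delta^2np^mQ_j(z)/2$ to $D$. Summed over $z$ and $j$, this is at most $\Delta^2n^2p^{2m}$.

The observations in $Z_j$ with exactly one missing feature have $Q_j$-mass $2m(1-p)p^{2m-1}$. By (4), their total contribution over all $j$ is at most $8m\Delta^2p^{2m-1}$. Since $8m\le n^2$, we obtain $D\le2n^2\Delta^2p^{n-2}$. Now (3) proves (b). ∎

### A.2 Unknown dynamics (Proposition 1)

**The two models.** Write $n=2m$ and index the features by $\pm1,\dots,\pm m$. Use (1) with $\Delta=(1-p)/2$. The reachable states are the unit vectors $e_{\pm d}$ and the all-one vector. At each step, the state is drawn afresh from $\mu_\sigma$, where
$$\mu_\sigma(e_{\pm d})=\tfrac14(1-p)\,w_d\,(1\pm\sigma\Delta_d)\ \ge\ \frac{1-p}{8n}.$$
The remaining mass is at least $1/4$ and does not depend on $\sigma$. It goes to the all-one state, which is always fully observed.

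In state $e_{\pm d}$, feature $\pm d$ is observed with probability $y/(1\pm\sigma\Delta_d)$. Features of the same sign and smaller absolute value are always observed. All other features are observed with probability $p$. We have $y/(1-\Delta)=1$ and $y/(1+\Delta)=(1+p)/(3-p)\ge p$. So both models are $p$-regular by Remark 1.

**The data are close.** The joint probability of being in $e_{\pm d}$ and seeing its 1 does not depend on $\sigma$. Hence every observation that shows a 1 has the same probability in both models.

Let $Q$ be the product law on $\{0,\bot\}^n$ in which each entry is 0 with probability $p$. An observation $z$ without a 1 can come only from the unit vector at the first missing positive feature, or the one at the first missing negative feature. As in (2), the $\sigma$-dependent parts of their contributions are $\sigma\Delta Q(z)/4$ and $-\sigma\Delta Q(z)/4$. Their sum vanishes unless exactly one of the two candidates exists, an event of $Q$-mass at most $2p^m$.

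The laws of one observation are thus within $\Delta p^m/2\le p^m/4$ in total variation. The laws of the datasets are within $NLp^m/4$.

**The parameters are far.** The two values of $q_1(e_1)$ differ by $2(1-p)/(3-p)>2(1-p)/3$. A successful estimator therefore distinguishes the models with probability at least $2/3$. This forces $NLp^m/4\ge1/3$, so $NL\ge p^{-m}$. ∎

## B Proofs for Section 5: upper bounds

### B.1 Estimation without the dynamics (Proposition 2)

Fix $s$ and $i$. The chosen set satisfies $|J|\le\min\{n,k\}-1$. By coverage, a history contains an observation with $z_J=s_J$ with probability at least $\beta p^{|J|}$.

Whether step $t$ is the first such step is determined by the past, the current state, and the current missingness indicators in $J$. At that step, the state agrees with $s$ outside $i$, by the choice of $J$. By $p$-regularity, feature $i$ is then present with conditional probability exactly $q_i(s)$. Given which histories are usable, the recorded bits are therefore independent Bernoulli variables with mean $q_i(s)$.

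By Chernoff's bound, at least $N\beta p^{|J|}/2$ histories are usable, except with probability $\exp(-N\beta p^{|J|}/8)$. Given this, Hoeffding's inequality bounds the probability of an error above $\eta$ by $2\exp(-N\beta p^{|J|}\eta^2)$. A union bound over the $kn$ pairs $(s,i)$ completes the proof. ∎

### B.2 Stability (Theorem 2)

**Proof outline.** Define the errors
$$e(s,i)=\mu(s)\,|q_i(s)-q_i'(s)|,\qquad e(s)=\max_i e(s,i).$$
Lemma 2 shows that a state with a large error is hidden by states whose errors are not much smaller. Lemma 3 shows that, among $k$ states, this cannot be repeated $R+1$ times with suitable budgets.

**Definition 3 (Hidden).** Let $E\subseteq I$ and $B\subseteq\mathcal X$. A state $s$ is *$(\ell,E)$-hidden by $B$* if, for every $J\subseteq I\setminus E$ with $|J|\le\ell$, some $u\in B$ agrees with $s$ on $J$ but not on all of $I\setminus E$.

The state $s$ is *$\ell$-hidden by $B$* if, for every $i\in I$, it is $(\ell,E)$-hidden by $B$ for some $E\subseteq I\setminus\{i\}$ with $|E|\le1$.

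**Lemma 2 (Errors need impostors).** *Assume the hypotheses of Theorem 2. Let $\ell\le3K$, $\theta=p^\ell/K^3$ and $x>0$. If $e(s)\ge x$ and $\xi\le\theta^2x$, then $s$ is $\ell$-hidden by $B=\{u\in\mathcal X:e(u)\ge\theta^2x\}$.*

*Proof.* We use two facts. First, $(\ell+2)k<K^3$, since $k\le K^2/8$. Second, $|\prod_j a_j-\prod_j b_j|\le\sum_j|a_j-b_j|$ for numbers in $[-1,1]$. Fix $i\in I$.

**Case 1: $e(s,j)\ge\theta x$ for some $j\ne i$.** Take $E=\{j\}$, and let $J\subseteq I\setminus\{j\}$ with $|J|\le\ell$. For $v\in\{q,q'\}$, put
$$G_v=\sum_{u\in\mathcal X:\ u_J=s_J}\mu(u)\,v_J(u)\,\big(v_j(u)-q'_j(s)\big).$$
Group the states by their value at $j$. This writes $G_v$ as a sum of at most $k$ terms $F_v(u,J\cup\{j\})$, minus $q'_j(s)F_v(s,J)$. Hence $|G_q-G_{q'}|\le(k+1)\xi$.

Consider the states with $u_{-j}=s_{-j}$. Since there is no self-censoring, they contribute 0 to $G_{q'}$, and their contributions to $G_q$ all have the same sign. The contribution of $s$ alone has magnitude at least $p^\ell e(s,j)$. For any other state $u$, its contributions to the two sums differ by at most $(\ell+1)e(u)$. Therefore
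$$p^\ell e(s,j)\ \le\ (k+1)\xi+(\ell+1)\sum_{u:\ u_J=s_J,\ u_{-j}\ne s_{-j}}e(u).$$
The left side is at least $K^3\theta^2x$. The last sum has at most $k-1$ terms. If none of its states were in $B$, the right side would be at most $(\ell+2)k\,\theta^2x$, a contradiction. So $s$ is $(\ell,\{j\})$-hidden by $B$.

**Case 2: $e(s,j)<\theta x$ for all $j\ne i$.** Then $e(s,i)\ge x$. Take $E=\emptyset$. Given $J$ with $|J|\le\ell$, put $J'=J\setminus\{i\}$ and $J''=J\cup\{i\}$.

Both tables use the same $\mu$. Hence the contribution of $s$ to $F_q(s,J'')-F_{q'}(s,J'')$ is
$$\mu(s)\,q_{J'}(s)\big(q_i(s)-q'_i(s)\big)+\mu(s)\,q'_i(s)\big(q_{J'}(s)-q'_{J'}(s)\big).$$
Its magnitude is at least $p^\ell x-\ell\theta x$. Therefore
$$p^\ell x\ \le\ \xi+\ell\theta x+(\ell+1)\sum_{u\ne s:\ u_{J''}=s_{J''}}e(u).$$
The left side equals $K^3\theta x$. If no state in the last sum were in $B$, the right side would be at most $(\ell+1)k\,\theta x$, again a contradiction. So $s$ is $(\ell,\emptyset)$-hidden by $B$. ∎

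For $0\le r\le R$, define the budgets
$$\ell_r=2^r\big(2+4(R-r)\big).$$
Substituting $a=R-r$ gives $\ell_r=K\,2^{-a}(2+4a)$. Hence
$$\ell_r\le3K,\qquad \sum_{r=0}^R\ell_r\le12K.\tag{5}$$

**Lemma 3 (Hiding cannot continue).** *There are no sets $B_0,\dots,B_{R+1}\subseteq\mathcal X$ with $B_0\ne\emptyset$ such that, for each $0\le r\le R$, every state of $B_r$ is $\ell_r$-hidden by $B_{r+1}$.*

*Proof.* Suppose such sets exist.

**Spread sets.** Call a nonempty set $U\subseteq\mathcal X$ *$\tau$-spread* if each $s\in U$ can be given a *mark* $i(s)\in I$ so that:

- for each $s\in U$, at most $|U|/\tau$ members of $U$ agree with $s$ at $i(s)$;
- each feature is the mark of at most $|U|/\tau$ members of $U$.

Every nonempty set is 1-spread. Let $r\le R$ be the largest index such that $B_r$ contains a $2^r$-spread set $U$. Fix its marks and put $\tau=2^r$.

For each $s\in U$, choose $E_s$ with $|E_s|\le1$ and $i(s)\notin E_s$ such that $s$ is $(\ell_r,E_s)$-hidden by $B_{r+1}$. Let $W_s$ be the set of states in $B_{r+1}$ that differ from $s$ somewhere outside $E_s$. For $X\subseteq W_s$, let
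$$g_s(X)=\max_{j\notin E_s}\big|\{u\in X:u_j\ne s_j\}\big|.$$
This is the largest number of states of $X$ that one allowed feature eliminates. We will find $s\in U$ for which at most $\ell_r$ allowed features eliminate all of $W_s$. That contradicts the choice of $E_s$.

**Three elimination rates.** We claim:

1. For all $s\in U$ and nonempty $X\subseteq W_s$, we have $g_s(X)\ge1$.
2. If $r<R$, then for all such $s$ and $X$, we have $g_s(X)>|X|/(2\tau)$.
3. There is $s\in U$ such that $g_s(X)>|X|^2/K^2$ for all $X\subseteq W_s$ with $|X|>K^2/\tau$.

Claim 1 follows from the definition of $W_s$.

For Claim 2, mark each $u\in X$ with a feature outside $E_s$ at which it differs from $s$. Both counts in the definition of a spread set are then at most $g_s(X)$. If $g_s(X)\le|X|/(2\tau)$, then $X\subseteq B_{r+1}$ is $2\tau$-spread. This contradicts the maximality of $r$.

**Proof of Claim 3.** Suppose that every $s\in U$ has a set $X_s\subseteq W_s$ of size $x_s>K^2/\tau$ with $g_s(X_s)\le x_s^2/K^2$. Define a vector $a_s\in\mathbb R^{\mathcal X}$ by
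$$a_s(u)=\begin{cases}1/x_s&\text{if }u\in X_s\text{ and }u_{i(s)}=s_{i(s)},\\0&\text{otherwise.}\end{cases}$$
Its entries sum to at most 1. Since $i(s)\notin E_s$, they sum to at least $1-x_s/K^2\ge7/8$.

Call a pair $(s,s')\in U^2$ *exceptional* if at least one of the following holds:
$$s'_{i(s)}=s_{i(s)},\qquad s_{i(s')}=s'_{i(s')},\qquad i(s)\in E_{s'},\qquad i(s')\in E_s.$$
Because $U$ is $\tau$-spread, each condition holds for at most a fraction $1/\tau$ of the pairs. Every pair satisfies $\langle a_s,a_{s'}\rangle\le1/x_s<\tau/K^2$.

Now take a pair that is not exceptional. By symmetry, assume $x_{s'}\le x_s$. A state in the supports of both vectors lies in $X_{s'}$ and agrees with $s$ at $i(s)$. It therefore differs from $s'$ at $i(s)$, and this feature is outside $E_{s'}$. There are at most $g_{s'}(X_{s'})\le x_{s'}^2/K^2$ such states. Hence
$$\langle a_s,a_{s'}\rangle\le\frac{x_{s'}^2}{K^2x_sx_{s'}}\le\frac1{K^2}.$$

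Let $\bar a$ be the average of the vectors $a_s$. Averaging over all pairs gives
$$\|\bar a\|_2^2\le\frac1{K^2}+\frac4\tau\cdot\frac\tau{K^2}=\frac5{K^2}.$$
By Cauchy–Schwarz,
$$\frac{49}{64}\le\|\bar a\|_1^2\le k\,\|\bar a\|_2^2\le\frac58.$$
This contradiction proves Claim 3.

**Greedy elimination.** Take $s$ from Claim 3 and start with $X=W_s$. Repeatedly choose a feature attaining $g_s(X)$, and remove the states that differ from $s$ there. Write $x=|X|$, and stop when $x=0$.

- While $x>K^2/\tau$, Claim 3 shows that a step either empties $X$ or increases $1/x$ by at least $1/K^2$. This phase takes at most $\tau$ steps.
- While $\tau<x\le K^2/\tau$, we must have $r<R$. By Claim 2, every $2\tau$ steps at least halve $x$. Since $K^2/\tau^2=2^{2(R-r)}$, this phase takes at most $4\tau(R-r)$ steps.
- Once $x\le\tau$, Claim 1 empties $X$ within $\tau$ further steps.

In total, at most $\tau(2+4(R-r))=\ell_r$ features outside $E_s$ eliminate $W_s$, as required. ∎

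**Combining the lemmas.** Let $x_0=\max_s e(s)$. We may assume $x_0>0$. For $0\le r\le R$, put $\theta_r=p^{\ell_r}/K^3$ and $x_{r+1}=\theta_r^2x_r$. For $0\le r\le R+1$, let $B_r=\{s\in\mathcal X:e(s)\ge x_r\}$.

If $\xi\le x_{R+1}$, then Lemma 2 shows that these sets have the property excluded by Lemma 3. Hence $x_{R+1}<\xi$. By (5),
$$x_0\le\xi\prod_{r=0}^R\theta_r^{-2}\le\xi\,p^{-24K}K^{6(R+1)}=\Lambda\xi.$$
This proves Theorem 2. ∎

### B.3 Open-loop data (Theorem 3)

Put $\xi=\beta\eta/(2\Lambda)$.

**The marginals concentrate.** Condition on the first $L-1$ actions of every history. The histories remain independent. Because the actions were drawn in advance, the distributions computed by the estimator are the true conditional distributions of the states.

Thus $\hat F(s,J)$ is an average of $N$ independent variables in $[0,1]$, and its conditional mean is $F_q(s,J)$ for the computed $\mu$. By Hoeffding's inequality, it deviates by more than $\xi/2$ with probability at most $2e^{-N\xi^2/2}$. There are at most $k(n+1)^{3K+1}$ relevant pairs $(s,J)$.

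**All weights are large.** Unconditionally, $\mu(s)$ is an average of $N$ independent variables in $[0,1]$ with mean at least $\beta$. So $\mu(s)<\beta/2$ has probability at most $e^{-N\beta^2/2}\le e^{-N\xi^2/2}$.

**Applying stability.** For the stated $N$, none of these deviations occurs, with probability at least $1-\alpha$. The true table then has objective value at most $\xi/2$, and so does the minimizer $\hat q$. Hence $|F_{\hat q}-F_q|\le\xi$ on all relevant pairs. Theorem 2 gives
$$|\hat q_i(s)-q_i(s)|\le\frac{\Lambda\xi}{\beta/2}=\eta$$
for all $s\in\mathcal X$ and $i\in I$. ∎

### B.4 Policies and sample complexity (Lemma 1 and Corollary 1)

**Proof of Lemma 1.** In each reachable state, the true and estimated observation laws are within $n\eta$ in total variation. For any policy, couple its runs in the two models until their observations first differ. The rewards at time $t$ then differ with probability at most $(t+1)n\eta$. So the two values of the policy differ by at most
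$$\sum_{t\ge0}\gamma^t(t+1)\,n\eta=\frac{n\eta}{(1-\gamma)^2}=\frac\varepsilon4.$$
The optimal values therefore also differ by at most $\varepsilon/4$. The total loss is at most $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$. ∎

**Proof of Corollary 1.** Proposition 2 and Lemma 1 give the upper bounds in the second and third rows. For the first row, use the better of Proposition 2 and Theorem 3. Since $p$ is fixed, the factor $k^{O(\log k)}$ is absorbed into $p^{-O(\sqrt k)}$.

For the lower bounds, we may assume that $\min\{n,k\}$ exceeds a constant depending on $p$. Use an instance with $n'\le n$ features, and pad it with constant, always-observed features.

- For the first row, apply Theorem 1(a) with the largest odd $n'\le\min\{n,\sqrt{2k}\}$.
- For the second row, apply Theorem 1(b) with the largest odd $n'\le n$.
- For the third row, apply Proposition 1 with the largest even $n'\le\min\{n,k-1\}$.

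Each instance has at most $k$ reachable states, and every policy has coverage at least $(1-p)/(8k)$. ∎
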